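# Dimension-Free Log-Sobolev Inequalities for Nonconvex Stochastic Gradient Langevin Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

Mixing, privacy, and generalization analyses of Langevin algorithms often need a log-Sobolev inequality for the law that the algorithm actually produces. With stochastic gradients, this law is a mixture over all minibatch histories, and mixtures need not inherit the inequality. We prove it for stochastic gradient Langevin dynamics (SGLD), uniformly in time and dimension. The mean potential is smooth, has curvature at least $-L$, and is $m$-convex between points at distance at least $R$. The gradient noise is centered and sub-Gaussian of size $G$, with arbitrary measurable dependence on the iterate. Every iterate and the stationary law have log-Sobolev constant at most $m^{-1}e^{LR^2/8}$ times a polynomial in $LR^2$. For fixed potential parameters, step sizes may be as large as $G^{-2}$ up to logarithmic factors. A double well shows that the exponent $LR^2/8$ is optimal, and stochastic rounding shows that the threshold $G^{-2}$ is optimal up to logarithms. As a consequence, each SGLD step contracts relative entropy to the stationary law at a dimension-free rate.

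## 1 Introduction

SGLD is a standard algorithm for sampling and noisy training [Welling and Teh, 2011; Raginsky et al., 2017]. It iterates
$$
X_{k+1}=X_k-\eta\{\nabla F(X_k)+\zeta(X_k,\xi_k)\}+\sqrt{2\eta}\,Z_k, \tag{1}
$$
where $\zeta$ is the error of a stochastic gradient. Many analyses turn the injected Gaussian noise into decay of a divergence. This step needs a log-Sobolev inequality (LSI) for the law of $X_k$ or for its limit. An LSI for the Gibbs measure $e^{-F}$ does not directly supply one.

Vempala and Wibisono [2019] assumed an LSI for the limit of the exact-gradient chain and left its general verification open. The same input appears in hidden-state privacy [Chourasia et al., 2021; Ye and Shokri, 2022], unlearning [Chien et al., 2024], and generalization [Dadi and Cevher, 2025]. We ask whether it holds for (1), independently of time and dimension, when $F$ is convex only at large distances.

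There are two obstacles. Without convexity, the usual recursion multiplies the LSI constant by a factor larger than one at every step. With minibatches, even a good bound for each fixed batch sequence does not control the mixture. Treating $\zeta$ as an arbitrary bounded drift is also too costly: a drift of size $G$ can turn a quadratic potential into a double well with barrier $G^2/(2m)$. A useful bound must exploit that $\zeta$ is centered.

**Theorem 1 (Informal).** *Let $F$ be $M$-smooth, with curvature at least $-L$, and $m$-convex at distances at least $R$. Put $A=LR^2/8$. Let the gradient noise be centered and sub-Gaussian of size $G$. Suppose that*
$$
\eta\le \frac{m}{M^2(1+A)},\qquad
\eta G^2\lesssim \frac{(m/M)^2}{(1+A)^2\log^5(e/\eta m)} .
$$
*Then the law of every SGLD iterate, and the stationary law, satisfy an LSI with constant*
$$
C_{\rm LS}\lesssim \frac{(1+A)^{5/2}}{m}\,e^{A}.
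$$
*See Theorem 4, Corollary 1, and Propositions 1 and 2.*

**Contributions.**

- *An inequality for the unconditional law.* We do not condition on the minibatches. Individual stochastic gradients need not be monotone or continuous. We know of no earlier bound in this setting that is independent of both $d$ and $G$, even for strongly convex $F$.
- *The optimal barrier exponent.* The result holds for every barrier height, with exponent $A$. A global isoperimetric inequality cannot give this by itself, since the isoperimetric constant can be of exponential order $e^{-A}$ and is squared in passing to an LSI.
- *The noise threshold.* For a quadratic potential, the bound holds when $\eta G^2$ is polylogarithmically small and can fail when it is logarithmically large.

### 1.1 Technique overview

We first compare SGLD with the exact-gradient chain over a short block. Because the noise is centered, an error injected $j$ steps before the end acts through the Hessian of a smoothed test function. Its effect is of order $\eta G^2/j$, and the sum over $j$ is only logarithmic. We prove this on the scale of $\log(e/\text{probability})$, so the comparison remains informative for arbitrarily rare events.

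A single such comparison does not transfer an LSI. We apply it at every dyadic time scale, together with a stable form of Bobkov's inequality. Each scale loses a factor close to one. This yields Gaussian isoperimetry, and hence an LSI, for the SGLD kernel over one block.

To reach arbitrary times, we show that the law at the start of the last block puts mass between any two sets whose distance slightly exceeds $R$. Block kernels started at that distance overlap by about $e^{-A}$. We combine these facts through conditional variances, which pays for the overlap only once. Very small sets are handled by the block LSI.

## 2 Related work

Earlier results differ in which law is shown to satisfy the inequality.

**Gibbs measures and diffusions.** Ma et al. [2019] prove a dimension-free LSI for Gibbs measures that are strongly log-concave outside a ball. Eberle [2016] obtains $W_1$ contraction at a rate of exponential order $e^{-LR^2/8}$. Monmarché and Wang [2023] prove LSIs for non-explicit invariant measures of diffusions, under perturbative or high-diffusivity conditions. The preprint [arXiv:2612.47142] gives uniform functional inequalities and $W_p$ contraction for Langevin diffusions at every temperature. Our object is the law of the discrete chain with random gradients.

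**Laws of the iterates.** With exact gradients and strong convexity, an LSI follows by alternating a contraction with a Gaussian convolution [Vempala and Wibisono, 2019]. Ye and Shokri [2022] use this after fixing the batch sequence. Without convexity, Liu et al. [2023] prove a uniform Poincaré inequality for the exact-gradient Euler scheme at sufficiently high diffusivity. Dadi and Cevher [2025] obtain a time-uniform LSI under one-point dissipativity. That condition on the potential is weaker than ours, and their constant is exponential in $d$. The constant $1/8$ also appears in the sharp total variation mixing bounds for projected Langevin Monte Carlo in [arXiv:2612.19641].

**Mixtures and gradient noise.** Bardet et al. [2018] and Chen et al. [2021] study functional inequalities for mixtures, including a single Gaussian convolution of a compactly supported law. Li and Wang [2022] and Das et al. [2023] use the centering of gradient noise to bound the error of SGLD in relative entropy. Closeness in relative entropy does not imply an LSI.

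**Techniques.** Our gradient estimate is a discrete form of the reverse isoperimetric inequality of Bakry and Ledoux [1996], closely related to composition in Gaussian differential privacy [Dong et al., 2022]. The kernel comparison is a Lindeberg replacement. Multiplying losses across scales is in the spirit of localization schemes [Chen and Eldan, 2022]. Combining separation with kernel overlap goes back to Lovász and Simonovits [1993]. Passing from concentration to functional inequalities through local smoothing follows Milman [2010] and Ledoux [2011]. The slicing method is from Bakry et al. [1995].

## 3 Algorithmic inputs and logarithmic comparison

Throughout, $c$ and $C$ are positive universal constants that may change between occurrences.

### 3.1 The potential and the gradient noise

In (1), $X_0=x_0\in\mathbb R^d$ is deterministic. The $Z_k$ are standard Gaussian vectors, the $\xi_k$ are identically distributed, and all these variables are independent. Write $\mu_n$ for the law of $X_n$.

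**Assumption 1 (Convexity at large distances).** There are $0<m\le L\le M$ and $R\ge0$ such that $\nabla F$ is $M$-Lipschitz and
$$
\langle\nabla F(x)-\nabla F(y),x-y\rangle\ge
\begin{cases}-L|x-y|^2&\text{for all }x,y,\\ m|x-y|^2&\text{if }|x-y|\ge R.\end{cases}
$$

**Assumption 2 (Centered noise).** The function $\zeta$ is jointly measurable, and for every $x$,
$$
\mathbb E\,\zeta(x,\xi)=0,\qquad \mathbb E\exp\{|\zeta(x,\xi)|^2/G^2\}\le e .
$$

If each sample gradient lies within $G_0$ of $\nabla F$, batches of size $b$ drawn with replacement satisfy this with $G=CG_0/\sqrt b$ [Pinelis, 1994]. An inverse temperature $\beta$ is covered by replacing $(F,\zeta,\eta)$ with $(\beta F,\beta\zeta,\eta/\beta)$.

Set
$$
A=\frac{LR^2}{8},\qquad \kappa=\frac Mm,\qquad H=\log\frac{e}{\eta m},\qquad \varepsilon^2=\eta G^2 .
$$

**Assumption 3 (Step size).** For a sufficiently small universal $c_0>0$,
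$$
\eta\le\frac{m}{M^2(1+A)},\qquad \varepsilon^2\le\frac{c_0}{\kappa^2(1+A)^2H^5}.
$$

These assumptions are in force except in the sharpness results. Let $T=\mathrm{Id}-\eta\nabla F$, $\Lambda=1+\eta L\le2$, and $\rho=\sqrt{1-\eta m}$. Almost everywhere, $DT$ is symmetric with spectrum in $[0,\Lambda]$. For distant pairs, expanding the square gives the factor $1-2\eta m+\eta^2M^2\le\rho^2$. Thus
$$
|Tx-Ty|\le\Lambda|x-y|\ \text{ always},\qquad |Tx-Ty|\le\rho|x-y|\ \text{ if }|x-y|\ge R. \tag{2}
$$

For a law $\mu$ with a density, $C_{\rm LS}(\mu)$ is the least constant such that
$$
\operatorname{Ent}_\mu(f^2)\le 2C_{\rm LS}(\mu)\int|\nabla f|^2d\mu
$$
for all bounded Lipschitz $f$. This implies $\operatorname{Var}_\mu f\le C_{\rm LS}(\mu)\int|\nabla f|^2d\mu$.

### 3.2 Block kernels

We allow the last step to have a smaller variance $\tau\in[\eta/2,2\eta]$. Define
$$
P_{(\tau)}f(x)=\mathbb E f(Tx+\sqrt\tau Z),\qquad
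\widehat P_{(\tau)}f(x)=\mathbb E f(Tx-\eta\zeta(x,\xi)+\sqrt\tau Z).
$$
Write $P,\widehat P$ when $\tau=2\eta$, and put
$$
K_j=P^{j-1}P_{(\tau)},\qquad \widehat K_j=\widehat P^{j-1}\widehat P_{(\tau)},\qquad
\sigma_j^2=\tau+2\eta\sum_{l=1}^{j-1}\Lambda^{2l}.
$$
The block length $N$ is the least integer with $\Lambda^{2N}\ge8(1+A)$.

### 3.3 The comparison relation and Gaussian facts

**Definition 1 (Logarithmic comparison).** For $a\in[0,1]$, let $\ell(a)=\log(e/a)$. Write $a\approx_\theta b$ if $\ell(a)\le e^\theta\ell(b)$ and $\ell(b)\le e^\theta\ell(a)$.

Parameters add when comparisons are chained. The first inequality says $a\ge e(b/e)^{e^\theta}$, and this function of $b$ is convex and increasing. Jensen's inequality therefore gives
$$
U\approx_\theta V\ \text{a.s.}\quad\Longrightarrow\quad \mathbb EU\approx_\theta\mathbb EV. \tag{3}
$$
Also, for $\theta\le1$,
$$
a\approx_\theta b,\quad b\ge b_0>0\quad\Longrightarrow\quad a\ge b_0e^{-2\theta\ell(b_0)}. \tag{4}
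$$

Let $\gamma_t=\mathcal N(0,t\,\mathrm{Id})$, let $\Phi$ be the standard normal distribution function, and let $I=\Phi'\circ\Phi^{-1}$. The function $I$ is concave, symmetric about $1/2$, and at most $1/2$. It satisfies $I(u)\ge u/e$ on $[0,1/2]$. Standard Gaussian tail estimates give
$$
u\big(\sqrt{2\log(1/u)}-2\big)\le I(u)\le u\sqrt{2\log(1/u)},\qquad
I(u)\ge cu\sqrt{\ell(u)}\quad(u\le7/8). \tag{5}
$$

Let $B^r$ be the closed $r$-neighborhood of $B$, and let $\mu^+(B)=\liminf_{r\downarrow0}\{\mu(B^r)-\mu(B)\}/r$. We use three classical facts about the standard Gaussian measure $\gamma$ in any dimension [Bakry et al., 2014]:

- Gaussian isoperimetry: $\gamma(B^r)\ge\Phi(\Phi^{-1}(\gamma(B))+r)$.
- Gross's inequality: $C_{\rm LS}(\gamma)=1$.
- The inequality of Bobkov [1997]: $I(\gamma U)\le\gamma\big(\sqrt{I(U)^2+|\nabla U|^2}\big)$ for Lipschitz $U$ with values in $[0,1]$.

## 4 Main results: block isoperimetry and a time-uniform inequality

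We first establish the properties of one block, then use them at arbitrary times. Proofs are in Appendices A–D.

### 4.1 Centered noise perturbs log-probabilities

**Theorem 2 (Kernel comparison).** *For all $n\ge1$, all $x$, and all Borel $f:\mathbb R^d\to[0,1]$,*
$$
\widehat K_nf(x)\approx_{\theta_n}K_nf(x),\qquad \theta_n=C\varepsilon^2(1+\log n+n\eta M).
$$

Over a time interval of length $1/M$, the error grows only logarithmically in the number of steps. This is what permits step sizes close to $G^{-2}$.

### 4.2 Isoperimetry survives on one block

**Lemma 1 (Stable Bobkov inequality).** *Let $\pi$ be the image of a standard Gaussian measure under a $\sigma$-Lipschitz map. Let $u:\mathbb R^d\to(0,1)$ be such that $\Phi^{-1}\circ u$ is $\alpha$-Lipschitz, and suppose $t=\alpha\sigma\le5$. Let a probability measure $\widehat\pi$ and a Borel function $\widehat u$ satisfy*
$$
\widehat\pi f\approx_\theta\pi f\ \text{ for all Borel }0\le f\le1,\qquad \widehat u\approx_\theta u,\qquad 1-\widehat u\approx_\theta1-u .
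$$
*Then*
$$
\sqrt{1+t^2}\;\widehat\pi\big(I(\widehat u)\big)\ge(1-C\theta^{1/4})\,I(\widehat\pi\widehat u).
$$

The factor $\sqrt{1+t^2}$ is the exact Gaussian one. These factors telescope across time scales, leaving only the small errors.

**Theorem 3 (Block inequality).** *For $\tau\in[\eta,2\eta]$, $1\le n\le N$, every $x$, and every Borel set $B$,*
$$
\widehat K_n(x,\cdot)^+(B)\ge\frac{I(\widehat K_n(x,B))}{2\sigma_n}.
$$
*Consequently, $C_{\rm LS}(\widehat K_n(x,\cdot))\le C_{\rm loc}:=C(1+A)/L$.*

### 4.3 The uniform inequality and entropy contraction

The history before the last block enters only through the next lemma.

**Lemma 2 (Separation at large distances).** *Let $\nu=\mu_k$ for some $k\ge1$. For $r>0$ and $s\in(0,1)$, put*
$$
D(r,s)=\Lambda R+r\sqrt{2/m}+12\varepsilon\sqrt{\ell(s)/m}.
$$
*Let $B_1,B_2$ be Borel sets with $\nu(B_1)>s$ and $|x-y|>D(r,s)$ for all $x\in B_1$, $y\in B_2$. Then*
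$$
1-\nu(B_2)+s\ge\Phi\big(\Phi^{-1}(\nu(B_1)-s)+r\big).
$$

**Theorem 4 (Time-uniform LSI).** *Under Assumptions 1–3, for all $n\ge1$, $x_0\in\mathbb R^d$, and $\tau\in[\eta,2\eta]$,*
$$
C_{\rm LS}\big(\widehat K_n(x_0,\cdot)\big)\le\Gamma:=\frac{C(1+A)^{5/2}e^A}{m}.
$$
*In particular, $C_{\rm LS}(\mu_n)\le\Gamma$.*

**Corollary 1 (Stationarity and entropy contraction).** *SGLD has a unique stationary law $\mu_\infty$, and $C_{\rm LS}(\mu_\infty)\le\Gamma$. For every law $\nu$,*
$$
\mathrm{KL}(\nu\widehat P\,\|\,\mu_\infty)\le(1+\eta/\Gamma)^{-1}\,\mathrm{KL}(\nu\,\|\,\mu_\infty).
$$

**Two regimes.** If $F$ is strongly convex, take $R=0$ and $L=m$. Then $\Gamma=C/m$, so gradient noise costs only a universal factor. If $\zeta=0$, the second condition of Assumption 3 is vacuous. We then obtain the LSI assumed by Vempala and Wibisono for every potential satisfying Assumption 1, with a dimension-free step size.

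### 4.4 Why the exponent and the threshold are necessary

**Proposition 1 (Barrier exponent).** *Let $L>0$ and $A\ge5$, and set $m=L$, $M=4AL$, $R=\sqrt{8A/L}$. There is a potential on $\mathbb R$ satisfying Assumption 1 such that, with $\zeta=0$ and $x_0=0$,*
$$
\liminf_{t\to\infty}\ \liminf_{\eta\to0}\ C_{\rm LS}(\mu_{\lfloor t/\eta\rfloor})\ge\frac{c\,e^A}{m\sqrt A}.
$$

**Proposition 2 (Noise threshold).** *Let $F(x)=mx^2/2$ on $\mathbb R$, $x_0=0$, and $\eta\le1/m$. For every $G>0$ there is centered noise with $|\zeta|\le G$ such that, for all $n\ge1$,*
$$
C_{\rm LS}(\mu_n)\ge\frac{\eta^2G^2}{16}\,e^{\eta G^2/64}.
$$

For this quadratic potential, Theorem 4 gives $mC_{\rm LS}\le C$ whenever $\eta G^2\le c_0H^{-5}$. Proposition 2 gives $mC_{\rm LS}\ge1/(\eta m)$ once $\eta G^2\ge128H$.

## 5 Conclusion

For potentials that are convex at large distances, the unconditional law of SGLD satisfies an LSI whose constant is independent of time, dimension, and the size of the gradient noise. The noise restricts only the step size. Nonconvexity costs the barrier factor $e^{LR^2/8}$. One-dimensional examples match this factor up to a polynomial in $LR^2$, and match the restriction on $\eta G^2$ up to logarithms.

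## References

- D. Bakry, T. Coulhon, M. Ledoux, L. Saloff-Coste. Sobolev inequalities in disguise. *Indiana Univ. Math. J.*, 1995.
- D. Bakry, I. Gentil, M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators*. Springer, 2014.
- D. Bakry, M. Ledoux. Lévy–Gromov's isoperimetric inequality for an infinite dimensional diffusion generator. *Invent. Math.*, 1996.
- J.-B. Bardet, N. Gozlan, F. Malrieu, P.-A. Zitt. Functional inequalities for Gaussian convolutions of compactly supported measures. *Bernoulli*, 2018.
- S. Bobkov. An isoperimetric inequality on the discrete cube, and an elementary proof of the isoperimetric inequality in Gauss space. *Ann. Probab.*, 1997.
- S. Bobkov, C. Houdré. Isoperimetric constants for product probability measures. *Ann. Probab.*, 1997.
- H.-B. Chen, S. Chewi, J. Niles-Weed. Dimension-free log-Sobolev inequalities for mixture distributions. *J. Funct. Anal.*, 2021.
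- Y. Chen, S. Chewi, A. Salim, A. Wibisono. Improved analysis for a proximal algorithm for sampling. *COLT*, 2022.
- Y. Chen, R. Eldan. Localization schemes: a framework for proving mixing bounds for Markov chains. *FOCS*, 2022.
- E. Chien, H. Wang, Z. Chen, P. Li. Langevin unlearning. arXiv:2401.10371, 2024.
- R. Chourasia, J. Ye, R. Shokri. Differential privacy dynamics of Langevin diffusion and noisy gradient descent. *NeurIPS*, 2021.
- L. Dadi, V. Cevher. Generalization of noisy SGD in unbounded non-convex settings. *ICML*, 2025.
- A. Das, D. Nagaraj, A. Raj. Utilising the CLT structure in stochastic gradient based sampling. *COLT*, 2023.
- J. Dong, A. Roth, W. Su. Gaussian differential privacy. *J. R. Stat. Soc. B*, 2022.
- A. Eberle. Reflection couplings and contraction rates for diffusions. *Probab. Theory Relat. Fields*, 2016.
- M. Hairer, J. Mattingly. Yet another look at Harris' ergodic theorem for Markov chains. *Progr. Probab.* 63, 2011.
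- M. Ledoux. From concentration to isoperimetry: semigroup proofs. *Contemp. Math.* 545, 2011.
- L. Li, Y. Wang. A sharp uniform-in-time error estimate for stochastic gradient Langevin dynamics. arXiv:2207.09304, 2022.
- L. Liu, M. Majka, P. Monmarché. $L^2$-Wasserstein contraction for Euler schemes of elliptic diffusions and interacting particle systems. arXiv:2310.15897, 2023.
- L. Lovász, M. Simonovits. Random walks in a convex body and an improved volume algorithm. *Random Struct. Algorithms*, 1993.
- Y.-A. Ma, Y. Chen, C. Jin, N. Flammarion, M. Jordan. Sampling can be faster than optimization. *PNAS*, 2019.
- E. Milman. Isoperimetric and concentration inequalities: equivalence under curvature lower bound. *Duke Math. J.*, 2010.
- P. Monmarché, S. Wang. Logarithmic Sobolev inequalities for non-equilibrium steady states. arXiv:2309.07858, 2023.
- I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.*, 1994.
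- M. Raginsky, A. Rakhlin, M. Telgarsky. Non-convex learning via stochastic gradient Langevin dynamics. *COLT*, 2017.
- S. Vempala, A. Wibisono. Rapid convergence of the unadjusted Langevin algorithm: isoperimetry suffices. *NeurIPS*, 2019; extended version, arXiv:1903.08568.
- M. Welling, Y. W. Teh. Bayesian learning via stochastic gradient Langevin dynamics. *ICML*, 2011.
- J. Ye, R. Shokri. Differentially private learning needs hidden state (or much faster convergence). *NeurIPS*, 2022.
- Exponentially sharp mixing bounds for non-convex projected Langevin Monte Carlo. arXiv:2612.19641.
- Uniform functional inequalities, Wasserstein and entropic contraction for Langevin diffusion without global dissipativity. arXiv:2612.47142.

## A Gaussian smoothing and kernel comparison

This appendix proves Theorem 2. Fix a Borel function $0\le f\le1$, and set
$$
Qg=(g\circ T)*\gamma_{2\eta},\qquad u_1=f*\gamma_\tau,\qquad u_{j+1}=Qu_j .
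$$
Each $u_j$ is smooth, and $K_jf=u_j\circ T$. Let $v_1=\tau$ and $v_{j+1}=v_j/\Lambda^2+2\eta$, so that $v_j=\Lambda^{-2(j-1)}\sigma_j^2$. Put $k_0=\lceil1/(\eta M)\rceil$. Since $\Lambda^{2l}\le e^2$ for $l<k_0$,
$$
v_j\ge c\eta\min(j,k_0). \tag{6}
$$

### A.1 Derivative estimates

**Lemma 3 (Gradient).** *We have $|\nabla u_j|\le I(u_j)/\sqrt{v_j}$. Hence $\Phi^{-1}(K_jf)$ is $(\Lambda^j/\sigma_j)$-Lipschitz, unless $K_jf$ is identically $0$ or $1$.*

*Proof.* Suppose that $g$ is Lipschitz, takes values in $[0,1]$, and satisfies $|\nabla g|\le I(g)/\sqrt w$ a.e. We claim that
$$
|\nabla(g*\gamma_t)|\le I(g*\gamma_t)/\sqrt{w+t}.
$$
Fix $y$ and a unit vector $\mathbf e$. Let $Z'$ be a scalar standard normal independent of $Z$, and let $E=\{Z'\le\Phi^{-1}(g(y+\sqrt tZ))\}$. Then
$$
\mathbb P(E\mid Z)=g(y+\sqrt tZ),\qquad \mathbb E[-Z'\mathbf 1_E\mid Z]=I(g(y+\sqrt tZ)).
$$
The derivative $\partial_{\mathbf e}(g*\gamma_t)(y)$ equals both $\mathbb E\,\partial_{\mathbf e}g(y+\sqrt tZ)$ and $t^{-1/2}\mathbb E[\langle Z,\mathbf e\rangle\mathbf 1_E]$. Averaging these with weights $w/(w+t)$ and $t/(w+t)$ gives
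$$
\partial_{\mathbf e}(g*\gamma_t)(y)\le\frac{\mathbb E\big[(-\sqrt w\,Z'+\sqrt t\,\langle Z,\mathbf e\rangle)\mathbf 1_E\big]}{w+t}\le\frac{I(\mathbb P(E))}{\sqrt{w+t}}.
$$
The last step holds because the integral of a standard normal variable over an event of probability $p$ is at most $I(p)$.

With $w=0$, the argument applies to every Borel $g$ with values in $[0,1]$, which settles $j=1$. For the induction, take $g=u_j\circ T$, $w=v_j/\Lambda^2$, and $t=2\eta$. ∎

**Lemma 4 (Hessian).** *We have $\|\nabla^2u_j\|_{\rm op}\le C\{(j\eta)^{-1}+M\}\,u_j\ell(u_j)$.*

*Proof.* Let $1\le i\le k_0$ with $i<j$, and suppose that $|g|\le b\,I(u_{j-i}\circ T)$ for some $b>0$. The functions $g_\pm/b$ take values in $[0,1]$. By concavity of $I$,
$$
Q^{i-1}(g_\pm*\gamma_{2\eta})/b\le Q^i\big(I(u_{j-i})\big)\le I(u_j)\le\tfrac12 .
$$
Apply Lemma 3 and (6) to $g_\pm/b$. Since $I$ increases on $[0,1/2]$,
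$$
|\nabla Q^{i-1}(g*\gamma_{2\eta})|\le Cb\,(i\eta)^{-1/2}I(I(u_j)). \tag{7}
$$

Fix a unit vector $\mathbf e$. The chain rule, which holds a.e. for the Lipschitz map $T$, gives
$$
\partial_{\mathbf e}u_{l+1}=Q\partial_{\mathbf e}u_l+r_l*\gamma_{2\eta},\qquad
r_l=-\eta\langle(\nabla u_l)\circ T,\nabla^2F\,\mathbf e\rangle .
$$
By Lemma 3, $|r_l|\le\eta M\,I(u_l\circ T)/\sqrt{v_l}$. For $j\ge2$, let $k=\min(\lfloor j/2\rfloor,k_0)$ and iterate:
$$
\partial_{\mathbf e}u_j=Q^k\partial_{\mathbf e}u_{j-k}+\sum_{i=1}^kQ^{i-1}(r_{j-i}*\gamma_{2\eta}).
$$
Here $v_{j-i}\ge c\eta k$ for all $i\le k$. Applying (7) to each term yields
$$
|\nabla\partial_{\mathbf e}u_j|\le C\Big(\frac1{\eta k}+\sum_{i=1}^k\frac{M}{\sqrt{ik}}\Big)I(I(u_j))\le C\Big(\frac1{\eta j}+M\Big)I(I(u_j)).
$$
For $j=1$, write $\partial_{\mathbf e}u_1=\{\partial_{\mathbf e}(f*\gamma_{\tau/2})\}*\gamma_{\tau/2}$. The argument for (7) then gives the bound $C\tau^{-1}I(I(u_1))$.

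Finally, $I(I(u))\le2u\ell(u)$. For $u\le1/2$ this follows from (5) and $I(u)\ge u/e$. For $u>1/2$ it follows from $I\le1/2$. ∎

### A.2 One centered perturbation

Call a random vector $W$ *$a$-centered* if $\mathbb EW=0$ and $\mathbb Ee^{|W|^2/a^2}\le e$. Such a vector satisfies
$$
\mathbb E|W|^2\le a^2,\qquad \mathbb Ee^{\lambda|W|^2}\le e^{\lambda a^2}\ \ (0\le\lambda\le a^{-2}),\qquad \mathbb Ee^{\langle q,W\rangle}\le e^{a^2|q|^2}. \tag{8}
$$
The first two bounds are Jensen's inequality. For the third, use $e^x\le x+e^{x^2}$ when $a|q|\le1$. Otherwise use $\langle q,W\rangle\le a^2|q|^2/2+|W|^2/(2a^2)$.

**Lemma 5.** *Let $V\ge1$ be a $C^2$ function with $|\nabla V|^2\le\beta V$ and $\|\nabla^2V\|_{\rm op}\le\beta V$. If $W$ is $a$-centered, then for every $y$,*
$$
\big|\log\mathbb Ee^{V(y)-V(y+W)}\big|\le C\beta a^2V(y).
$$

*Proof.* Put $V_0=V(y)$, $q=\nabla V(y)$, and $\mathcal R=V(y+W)-V_0-\langle q,W\rangle$. The function $\sqrt V$ is $(\sqrt\beta/2)$-Lipschitz.

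If $\beta|W|^2\le V_0$, then $V\le9V_0/4$ on the segment from $y$ to $y+W$, and Taylor's formula gives $|\mathcal R|\le\frac98\beta V_0|W|^2$. Otherwise,
$$
|\mathcal R|\le2\sqrt{\beta V_0}\,|W|+\beta|W|^2/4\le\tfrac94\beta|W|^2 .
$$
Thus $|\mathcal R|\le3\beta V_0|W|^2$ in both cases.

Let $z=\beta a^2V_0$. Jensen's inequality and centering bound the logarithm below by $-3z$. If $z\le1/6$, Cauchy–Schwarz and (8) give
$$
\mathbb Ee^{-\langle q,W\rangle-\mathcal R}\le\big(\mathbb Ee^{-2\langle q,W\rangle}\big)^{1/2}\big(\mathbb Ee^{6\beta V_0|W|^2}\big)^{1/2}\le e^{5z}.
$$
If $z>1/6$, use $V_0-V(y+W)\le\sqrt{\beta V_0}\,|W|\le z/4+|W|^2/a^2$. The expectation is then at most $e^{z/4+1}\le e^{7z}$. ∎

### A.3 Proof of Theorem 2

If $f=0$ a.e., both sides vanish. Otherwise $u_j>0$. By Lemmas 3 and 4, (5), and (6), the function $V=\ell(u_j)$ satisfies the hypotheses of Lemma 5 with $\beta=C\{(j\eta)^{-1}+M\}$.

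The vector $-\eta\zeta(x,\xi)$ is $\eta G$-centered, and $\beta\eta^2G^2\le C\varepsilon^2$ is small. Lemma 5 therefore gives, for every $x$,
$$
\mathbb E\,u_j(Tx-\eta\zeta(x,\xi))\approx_{C\varepsilon^2(1/j+\eta M)}u_j(Tx). \tag{9}
$$

Run SGLD from $x$. Set $p_k=\mathbb E\,u_{n-k}(TX_k)$ for $0\le k<n$, and $p_n=\widehat K_nf(x)$. Then $p_0=K_nf(x)$. Integrating out the next Gaussian increment shows that
$$
p_{k+1}=\mathbb E\,u_{n-k}\big(TX_k-\eta\zeta(X_k,\xi_k)\big).
$$
Apply (9) and (3) to each pair $p_k,p_{k+1}$, and sum the parameters. ∎

## B Isoperimetry on one block

This appendix proves Lemma 1 and Theorem 3. The slicing lemma is used again in Appendix C.

### B.1 Proof of Lemma 1

Put $\delta=\theta^{1/4}$. We may assume that $\delta$ is below a small universal constant, since otherwise the claim is trivial.

We need two more properties of the comparison. If $a\approx_\theta b$ and $1-a\approx_\theta1-b$, then
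$$
I(a)\approx_{4\theta}I(b),\qquad a^q\approx_{4\theta}b^q\quad(1\le q\le2). \tag{10}
$$
For the first, let $w=\min(b,1-b)$. By (4), $\min(a,1-a)\ge we^{-2\theta\ell(w)}$. Monotonicity and concavity give $I(a)\ge e^{-2\theta\ell(w)}I(w)$. By (5), $I(w)\le\sqrt w$, so $\ell(w)\le2\ell(I(w))$. Hence $\ell(I(a))\le(1+4\theta)\ell(I(b))$. For the second,
$$
\ell(a^q)-\ell(b^q)=q\{\ell(a)-\ell(b)\}\le4\theta\,\ell(b^q).
$$
Both reverse inequalities follow by symmetry.

Let $p=\pi u$ and $\widehat p=\widehat\pi\widehat u$. By (3), $\widehat p\approx_{2\theta}p$ and $1-\widehat p\approx_{2\theta}1-p$. Replacing $u,\widehat u$ by their complements if necessary, assume $\widehat p\le1/2$. Set $\lambda=\log(1/\widehat p)$. Let $U$ be the composition of $u$ with the Lipschitz map defining $\pi$, so that $|\nabla U|\le tI(U)$ a.e.

**Case 1: $\lambda\le\delta^{-3}$.** Bobkov's inequality gives $\pi(I(u))\ge I(p)/\sqrt{1+t^2}$. By (3) and (10),
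$$
\widehat\pi(I(\widehat u))\approx_{5\theta}\pi(I(u)),\qquad I(p)\approx_{8\theta}I(\widehat p).
$$
Both $\ell(I(\widehat p))$ and $\ell(I(p)/\sqrt{1+t^2})$ are at most $C\delta^{-3}$. By (4), each comparison retains a factor of at least $e^{-C\theta\delta^{-3}}=e^{-C\delta}$. This proves the claim.

**Case 2: $\lambda>\delta^{-3}$.** We use Herbst's argument. Let $\psi(q)=-\log\mathbb EU^q$. Gross's inequality and (5) give
$$
\operatorname{Ent}(U^q)\le q^2t^2\,\mathbb E[U^q\log(1/U)].
$$
Dividing by $\mathbb EU^q$ yields $\psi-q\psi'\le q^2t^2\psi'$. So $\psi(q)(1+qt^2)/q$ is nondecreasing, and
$$
\psi(1+\delta)\ge\psi(1)\Big(1+\frac{\delta(1-\delta)}{1+t^2}\Big).
$$
We have $\widehat p\approx_{2\theta}p$ and $\widehat\pi(\widehat u^{1+\delta})\approx_{5\theta}\pi(u^{1+\delta})$. Since $\lambda\ge1$, $\theta=\delta^4$, and $1+t^2\le26$,
$$
-\log\widehat\pi(\widehat u^{1+\delta})\ge\lambda\Big(1+\frac{\delta(1-\delta)}{1+t^2}-C\theta\Big)\ge\lambda\Big(1+\frac{\delta(1-2\delta)}{1+t^2}\Big).
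$$
Put $y=(1-3\delta)\lambda/(1+t^2)$. Then
$$
\widehat\pi\big(\widehat u\,\mathbf 1\{\widehat u>e^{-y}\}\big)\le e^{\delta y}\,\widehat\pi(\widehat u^{1+\delta})\le\widehat p\,e^{-\delta^2\lambda/26}\le26\delta\,\widehat p .
$$
On $\{\widehat u\le e^{-y}\}$, (5) gives $I(\widehat u)\ge(\sqrt{2y}-2)\widehat u$. Therefore
$$
\widehat\pi(I(\widehat u))\ge(\sqrt{2y}-2)(1-26\delta)\widehat p\ge(1-C\delta)\frac{\widehat p\sqrt{2\lambda}}{\sqrt{1+t^2}}\ge(1-C\delta)\frac{I(\widehat p)}{\sqrt{1+t^2}} .\qquad∎
$$

### B.2 Reduction to cutoff functions

Call a Lipschitz function $f:\mathbb R^d\to[0,1]$ a *cutoff of mass $p$* for $\mu$ if
$$
p=\mu(f>0)\in(0,1/2],\qquad \mu(f=1)\ge p/16 .
$$

**Lemma 6 (Slicing).** *Let $\mu$ have a density. Suppose that $p\ell(p)\le\Gamma_0\int|\nabla f|^2d\mu$ for every $p$ and every cutoff $f$ of mass $p$. Then $C_{\rm LS}(\mu)\le C\Gamma_0$.*

*Proof.* Let $h\ge0$ be bounded and Lipschitz, with $\mu(h>0)\le1/2$ and $\mu(h^2)=1$. For $k\in\mathbb Z$, put $p_k=\mu(h>2^k)$ and $b_k=4^kp_k\ell(p_k)$, with $b_k=0$ if $p_k=0$. The sum $\sum_kb_k$ is finite.

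Call $k$ good if $p_{k+1}\ge p_k/16>0$. Since $p\ell(p)$ is increasing, $b_{k+1}\le4b_k$ for every $k$. If $k$ is not good, then
$$
b_{k+1}\le\frac14\Big(1+\frac{\log16}{\ell(1/2)}\Big)b_k\le\frac23b_k .
$$
Summing gives $\sum_kb_k\le12\sum_{k\text{ good}}b_k$.

For good $k$, the function $\min\{1,2^{-k}(h-2^k)_+\}$ is a cutoff of mass $p_k$. The gradients of these functions live on a.e. disjoint level bands of $h$. Hence
$$
\sum_kb_k\le12\Gamma_0\int|\nabla h|^2d\mu .
$$
Markov's inequality gives $4^kp_k\le1$, so $\log h^2\le2\ell(p_k)$ on $\{2^k<h\le2^{k+1}\}$. It follows that $\operatorname{Ent}_\mu(h^2)\le8\sum_kb_k$ and $\mu(h^2)\le4\sum_kb_k$. Both are thus at most $C\Gamma_0\int|\nabla h|^2d\mu$, and homogeneity removes the normalization.

For a general bounded Lipschitz $g$ with median $a$, let $h_\pm=(g-a)_\pm$. Rothaus's lemma [Bakry et al., 2014, Lemma 5.1.4] states that
$$
\operatorname{Ent}_\mu(g^2)\le\operatorname{Ent}_\mu((g-a)^2)+2\mu((g-a)^2).
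$$
Entropy is convex and homogeneous, so $\operatorname{Ent}_\mu((g-a)^2)\le\operatorname{Ent}_\mu(h_+^2)+\operatorname{Ent}_\mu(h_-^2)$. Apply the preceding bounds to $h_\pm$. ∎

### B.3 Proof of Theorem 3

We first record the block parameters. Assumption 3 gives $\eta L\le1/(1+A)$ and $H\ge1+\log(1+A)$. By the definition of $N$,
$$
8(1+A)\le\Lambda^{2N}\le32(1+A),\qquad
\sigma_N^2=\tau+\frac{\Lambda^{2N}-\Lambda^2}{L(1+\eta L/2)} .
$$
Using $\Lambda^2\le4$, we obtain
$$
\sigma_N^2\le\frac{34(1+A)}L,\qquad \alpha_N^2:=\frac{\Lambda^{2N}}{\sigma_N^2}\le L\Big(1+\frac2{1+A}\Big). \tag{11}
$$
Also $N\eta L\le\log(32(1+A))\le CH$, so $\log N\le CH$ and $N\eta M\le C\kappa H$. Theorem 2 therefore holds for all $n\le N$ and all $\tau\in[\eta/2,2\eta]$ with a common parameter
$$
\theta\le C\varepsilon^2\kappa H\le\frac{Cc_0}{(1+A)H^4}. \tag{12}
$$

Fix $B$. If $B$ or its complement is Lebesgue null, there is nothing to prove. Say that $j$ *has quality* $q$ if
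$$
\widehat K_j(x,\cdot)^+(B)\ge q\,I(\widehat K_j(x,B))/\sigma_j\quad\text{for every }x.
$$
By Fatou's lemma, lower bounds on boundary measure can be integrated over the components of a mixture.

**First step.** Write $\widehat K_1(x,\cdot)=\widehat\pi*\gamma_{\tau/2}$, where $\widehat\pi=\widehat P_{(\tau/2)}(x,\cdot)$. Let $u=\widehat u=\mathbf 1_B*\gamma_{\tau/2}$. Gaussian isoperimetry gives
$$
\widehat K_1(x,\cdot)^+(B)\ge\sqrt{2/\tau}\;\widehat\pi(I(u)).
$$
Lemma 1 applies with $\pi=P_{(\tau/2)}(x,\cdot)$ and $t=1$. So $1$ has quality $1-C\theta^{1/4}$.

**Change of scale.** Suppose that $j$ has quality $q$ and $i+j\le N$. Since $\widehat K_{i+j}=\widehat P^i\widehat K_j$,
$$
\widehat K_{i+j}(x,\cdot)^+(B)\ge\frac q{\sigma_j}\,\widehat P^i\big(I(\widehat K_j\mathbf 1_B)\big)(x).
$$
By (2) and Cauchy–Schwarz, $P^i(x,\cdot)$ is a $\sigma$-Lipschitz image of a standard Gaussian, with $\sigma^2=2\eta\sum_{l=0}^{i-1}\Lambda^{2l}$. Take
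$$
\pi=P^i(x,\cdot),\quad \widehat\pi=\widehat P^i(x,\cdot),\quad u=K_j\mathbf 1_B,\quad \widehat u=\widehat K_j\mathbf 1_B .
$$
Theorem 2 supplies the comparisons required by Lemma 1. Lemma 3 gives $\alpha=\Lambda^j/\sigma_j$, so
$$
1+t^2=1+\Lambda^{2j}\sigma^2/\sigma_j^2=\sigma_{i+j}^2/\sigma_j^2 .
$$
If this ratio is at most $26$, then $i+j$ has quality $(1-C\theta^{1/4})q$.

**Iteration.** Since $\sigma_j^2\ge\eta\Lambda^{2(j-1)}$, we have $\sigma_{j+1}^2\le9\sigma_j^2$. Starting from $j=1$, move repeatedly to the first index at which $\sigma_j^2$ has at least doubled, or to $n$ if that comes first. Each ratio is at most $18$. By (11), there are at most $CH$ moves. By (12), $n$ has quality at least $1-CH\theta^{1/4}\ge1/2$ for small $c_0$.

**The LSI.** Let $\mu=\widehat K_n(x,\cdot)$, and let $f$ be a cutoff of mass $p$. The coarea inequality $\int|\nabla f|\,d\mu\ge\int_0^1\mu^+(f>z)\,dz$ [Bobkov and Houdré, 1997] gives
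$$
\int|\nabla f|\,d\mu\ge I(p/16)/(2\sigma_n).
$$
The gradient vanishes a.e. on $\{f=0\}$. Cauchy–Schwarz and (5) then give $\int|\nabla f|^2d\mu\ge cp\ell(p)/\sigma_n^2$. Lemma 6 and (11) finish the proof. ∎

## C From one block to all times

This appendix proves Lemma 2, Theorem 4, and Corollary 1.

### C.1 Proof of Lemma 2

Fix two deterministic values $z,z'\in\mathbb R^{dk}$ of the Gaussian inputs. Run (1) twice from $x_0$, with these inputs and independent sequences $\xi,\xi'$. Call the runs $X,X'$. Define
$$
q_0=0,\qquad q_{i+1}=\rho q_i+\sqrt{2\eta}\,|z_i-z_i'|,\qquad \Delta_i=(|X_i-X_i'|-\Lambda R-q_i)_+ .
$$
Cauchy–Schwarz gives $q_k\le\sqrt{2/m}\,|z-z'|$.

By (2), $(|Tx-Ty|-\Lambda R)_+\le\rho(|x-y|-\Lambda R)_+$. Hence the vector $TX_i-TX_i'+\sqrt{2\eta}(z_i-z_i')$ has norm at most $\Lambda R+q_{i+1}+\rho\Delta_i$. Subtract its projection onto the centered ball of radius $\Lambda R+q_{i+1}$, and call the remainder $w$. Then $w$ is determined by the past, and
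$$
|w|\le\rho\Delta_i,\qquad \Delta_{i+1}\le|w+W|,\qquad W=-\eta\{\zeta(X_i,\xi_i)-\zeta(X_i',\xi_i')\}.
$$

Given the past, $W$ is $a$-centered with $a=2\eta G$. Take $\lambda=\eta m/(16a^2)=m/(64\varepsilon^2)$. Cauchy–Schwarz and (8) give
$$
\mathbb E\big[e^{\lambda|w+W|^2}\mid\text{past}\big]\le e^{\lambda|w|^2(1+8\lambda a^2)+\lambda a^2}\le e^{(1-\eta m/2)\lambda\Delta_i^2+\eta m/16}.
$$
By Jensen's inequality and induction, $\mathbb Ee^{\lambda\Delta_i^2}\le e^{1/8}$ for all $i$. Markov's inequality now shows that
$$
|z-z'|\le r\quad\Longrightarrow\quad\mathbb P\big(|X_k-X_k'|>D(r,s)\big)\le e^{1/8-2\ell(s)}<s^2. \tag{13}
$$

For $l=1,2$, let $E_l$ be the set of inputs $z$ for which $\mathbb P_\xi(X_k\in B_l)>s$. Then $\gamma(E_l)\ge\nu(B_l)-s$. If $z\in E_1$ and $z'\in E_2$, independence of the runs and (13) force $|z-z'|>r$. Thus $E_2$ is disjoint from $E_1^{r'}$ for every $r'<r$. Gaussian isoperimetry gives
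$$
1-\gamma(E_2)\ge\Phi\big(\Phi^{-1}(\gamma(E_1))+r\big),
$$
which implies the claim. ∎

### C.2 Growth of Gaussian neighborhoods

Let $b(r)=\Phi(\Phi^{-1}(b)+r)$, so that $b'(r)=I(b(r))$. We use two estimates:
$$
b(r)-b\ge cb\min\{r\sqrt{\ell(b)},1\}\qquad(0<b\le3/4), \tag{14}
$$
$$
b(r)\ge b\exp\{\tfrac r2\sqrt{\log(1/b)}\}\qquad\big(\log(1/b)\ge16,\ \ r\le\sqrt{\log(1/b)}\big). \tag{15}
$$
Both follow from (5). For (14), $b'(r)\ge cb\sqrt{\ell(b)}$ as long as $b(r)\le7b/6$. For (15), $(\log b(r))'\ge\frac12\sqrt{\log(1/b)}$ as long as $b(r)\le\sqrt b$, and the right side of (15) is at most $\sqrt b$.

### C.3 Proof of Theorem 4

For $n\le N$, the result follows from Theorem 3 and $m\le L$. Let $n>N$, and write
$$
\nu=\mu_{n-N},\qquad K=K_N,\qquad \widehat K=\widehat K_N,\qquad \mu=\nu\widehat K,\qquad \chi=L/m\le\kappa .
$$
Let $f$ be a cutoff of mass $p$ for $\mu$. Put $\lambda=\ell(p)$ and $\mathcal E=\int|\nabla f|^2d\mu$. By Lemma 6, it suffices to prove
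$$
\mathcal E\ge\frac{c\,m\,e^{-A}}{(1+A)^{5/2}}\;p\lambda. \tag{16}
$$
We split at $\lambda=C_1\chi(1+A)$, where the universal constant $C_1\ge16$ is chosen below.

**Small sets: $\lambda\ge C_1\chi(1+A)$.** Let $u=K\mathbf 1_{\{f>0\}}$ and $\widehat u=\widehat K\mathbf 1_{\{f>0\}}$. Then $\nu\widehat u=p$. By Lemma 3 and (5), $\sqrt{\log(1/u)}$ is $(\alpha_N/\sqrt2)$-Lipschitz. Since $\alpha_N^2\le3L$ and $\widehat u\approx_\theta u$ with $\theta$ small,
$$
\ell(\widehat u(x'))\le3\ell(\widehat u(x))+4L|x-x'|^2. \tag{17}
$$

For a small universal $c_1\le1$, set
$$
r=\frac{c_1\sqrt\lambda}{\chi},\qquad y=\frac{c_1^2\lambda}{\chi},\qquad s=\frac p{64},\qquad D=D(r,s),\qquad B=\{\widehat u>e^{-y}\}.
$$
We claim that $\nu(B)\le p/32$. Suppose otherwise. Apply Lemma 2 to $B$ and the complement of $B^D$, and use (15) with $b=p/64$. Provided $c_1C_1\ge2$, this gives
$$
\nu(B^D)\ge\frac p{64}\big(e^{c_1\lambda/(2\chi)}-1\big)\ge\frac p{128}\,e^{c_1\lambda/(2\chi)} .
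$$
Since $\ell(s)\le C\lambda$ and $\chi^2\varepsilon^2\le c_0$,
$$
LD^2\le CA+C(c_1^2+c_0)\lambda/\chi .
$$
By (17), $\ell(\widehat u)\le C(1+A)+C(c_1^2+c_0)\lambda/\chi$ on $B^D$. Integrating $\widehat u$ over $B^D$ yields
$$
p=\nu\widehat u\ge p\exp\Big\{\Big(\frac{c_1}2-Cc_1^2-Cc_0\Big)\frac\lambda\chi-C(1+A)\Big\},
$$
where $C$ does not depend on $c_0,c_1,C_1$. Choose $c_1$, and then $c_0$, so that the coefficient of $\lambda/\chi$ is at least $c_1/4$. For $C_1$ large, the exponent is positive. This contradiction proves the claim.

Jensen's inequality on $\{f>0\}$ gives
$$
\operatorname{Ent}_{\widehat K(x,\cdot)}(f^2)\ge\widehat K(f^2)(x)\,\log(1/\widehat u(x)).
$$
Apply Theorem 3 and integrate over $x\notin B$:
$$
2C_{\rm loc}\,\mathcal E\ge y\{\mu(f^2)-\nu(B)\}\ge yp/32 .
$$
Hence $\mathcal E\ge c\,m\,p\lambda/(1+A)$, which implies (16).

**Large sets: $\lambda<C_1\chi(1+A)$.** For a small universal $c_2\le1/64$, set
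$$
r=\{C_1\chi(1+A)\}^{-1/2},\qquad s=c_2rp,\qquad D=D(r,s).
$$
Then $r^2\lambda\le1$ and $\ell(s)\le C\chi(1+A)$. By Assumption 3,
$$
\sqrt L\,(D-R)\le\eta L\sqrt{8A}+r\sqrt{2\chi}+C\varepsilon\chi\sqrt{1+A}\le\frac C{\sqrt{1+A}} .
$$
Thus $LD^2\le8A+C$, and (11) gives $\alpha_N^2D^2/8\le A+C$.

*Overlap.* Let $|x-x'|\le D$, and let $E$ be a Borel set. By Lemma 3, at least one of $K(x,E)$ and $K(x',E^c)$ is at least
$$
\Phi(-\alpha_ND/2)\ge ce^{-A}/\sqrt{1+A}.
$$
Here we used $\Phi(-z)\ge ce^{-z^2/2}/(1+z)$ for $z\ge0$. By (4) and (12), the same statement holds for $\widehat K$ with a smaller constant. The common part of $\widehat K(x,\cdot)$ and $\widehat K(x',\cdot)$ therefore has mass
$$
\inf_E\{\widehat K(x,E)+\widehat K(x',E^c)\}\ge\delta:=ce^{-A}/\sqrt{1+A}.
$$

Define $g=\widehat Kf$ and $S(x)=\{\delta^{-1}\operatorname{Var}_{\widehat K(x,\cdot)}f\}^{1/2}$. The triangle inequality in $L^2$ of the common part gives
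$$
|g(x)-g(x')|\le S(x)+S(x')\qquad\text{whenever }|x-x'|\le D. \tag{18}
$$
Theorem 3 gives $\nu(S^2)\le C_{\rm loc}\mathcal E/\delta$. Since
$$
\frac{\delta r^2}{C_{\rm loc}}\ge\frac{c\,m\,e^{-A}}{(1+A)^{5/2}},
$$
(16) follows once we show
$$
\nu(S^2)\ge c\,r^2\lambda\,p. \tag{19}
$$

*Level sets.* Because $r^2\lambda\le1$, we may assume $\nu(S^2)\le2^{-12}p$. Let $X\sim\nu$ and $Y\sim\widehat K(X,\cdot)$. Then $\mathbb E(f(Y)-g(X))^2=\delta\,\nu(S^2)\le\nu(S^2)$. By Chebyshev's inequality, outside an event of probability at most $p/32$,
$$
S(X)<1/8,\qquad |f(Y)-g(X)|<1/8 .
$$
Outside that event, $f(Y)=1$ implies $g(X)-S(X)>3/4$, and $f(Y)=0$ implies $g(X)+S(X)<1/4$. Consequently,
$$
\nu(g-S>3/4)\ge p/32,\qquad \nu(g+S\ge1/4)\le3p/2\le3/4. \tag{20}
$$

For $t\in[1/4,3/4]$, let $B_1=\{g-S>t\}$ and $B_2=\{g+S<t\}$. By (18), any point of $B_1$ is more than $D$ away from any point of $B_2$. By (20), $b:=\nu(B_1)-s$ lies in $[p/64,3p/2]$, so $\ell(b)\ge\lambda/2$. Lemma 2 and (14) give
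$$
\nu(|g-t|\le S)=1-\nu(B_2)-\nu(B_1)\ge b(r)-b-2s\ge c\,r\sqrt\lambda\,p-2c_2rp .
$$
The constant $c$ here does not depend on $c_2$, so we fix $c_2\le c/4$. Integrating over $t\in[1/4,3/4]$ and using (20),
$$
\frac c4\,r\sqrt\lambda\,p\le2\,\nu\big(S\,\mathbf 1\{g+S\ge1/4\}\big)\le2\sqrt{\tfrac32\,p\,\nu(S^2)} .
$$
This proves (19), and hence the theorem. ∎

### C.4 Proof of Corollary 1

By (2) and Assumption 2, $\mathbb E[|X_{k+1}|\mid X_k=x]\le\rho|x|+b$ for some finite $b$. Also $\mathbb P(|\zeta(x,\xi)|\le2G)\ge3/4$. Hence, for $x$ in any fixed ball, the transition density is uniformly bounded below on the unit ball. These are the drift and minorization hypotheses of Harris's theorem [Hairer and Mattingly, 2011]. It gives a unique stationary law $\mu_\infty$, with $\mu_n\to\mu_\infty$ in total variation.

It follows that $\widehat K_n(x_0,\cdot)\to\mu_\infty\widehat P_{(\tau)}$ in total variation. The LSI for bounded Lipschitz functions passes to this limit. Taking $\tau=2\eta$ and $\tau=\eta$ shows that both $\mu_\infty$ and $\mu_\infty\widehat P_{(\eta)}$ have LSI constant at most $\Gamma$.

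We use the heat-flow estimate
$$
\mathrm{KL}(\nu'*\gamma_t\,\|\,\mu'*\gamma_t)\le\frac{\mathrm{KL}(\nu'\,\|\,\mu')}{1+t/C_{\rm LS}(\mu')},
$$
which is the forward step in the LSI analysis of Chen, Chewi, Salim and Wibisono [2022]. Take $\nu'=\nu\widehat P_{(\eta)}$, $\mu'=\mu_\infty\widehat P_{(\eta)}$, and $t=\eta$. The left side is $\mathrm{KL}(\nu\widehat P\,\|\,\mu_\infty)$. By data processing, the numerator is at most $\mathrm{KL}(\nu\,\|\,\mu_\infty)$. ∎

## D Sharpness

Both lower bounds already hold for the Poincaré constant.

### D.1 Proof of Proposition 1

Let $a=\frac R2\cdot\frac{M-L}{M+L}$. Define an even $C^1$ potential by $F(0)=0$, $F''=-L$ on $(-a,a)$, and $F''=M$ outside $[-a,a]$. For $r\ge R$,
$$
F'(x+r)-F'(x)\ge-2aL+M(r-2a)\ge Lr .
$$
So Assumption 1 holds. Moreover $A\ge La^2/2\ge A(1-4L/M)=A-1$.

Let $f(x)=\max\{-1,\min\{1,\sqrt L\,x\}\}$. On $[a-1/(La),a]$ we have $f=1$ and $-F\ge A-2$. Hence
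$$
\int f^2e^{-F}\ge\frac{2e^{A-2}}{La},\qquad \int|f'|^2e^{-F}\le2\sqrt{eL}.
$$
The function $f$ is odd and $a\sqrt L\le\sqrt{2A}$. Its variance-to-energy ratio under the Gibbs measure is therefore at least $ce^A/(L\sqrt A)$.

As $\eta\to0$, $\mu_{\lfloor t/\eta\rfloor}$ converges weakly to the law of the Langevin diffusion at time $t$. That law converges to the Gibbs measure as $t\to\infty$. Both limits have densities, and $f$ and $|f'|^2$ are bounded and a.e. continuous. The ratio thus passes to both limits. ∎

### D.2 Proof of Proposition 2

Put $a=\eta G$. Given $x$, round $Tx$ at random to one of its two neighbors in $a(\mathbb Z+\frac12)$, with probabilities that preserve the mean. Define $\zeta$ so that the rounded point equals $Tx-\eta\zeta$. Then $\zeta$ is centered and $|\zeta|\le G$.

For $n\ge1$, $\mu_n$ is a symmetric mixture of laws $\mathcal N(z,2\eta)$ with $|z|\ge a/2$. Therefore
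$$
\mu_n(|x|<a/4)\le\Phi\Big(-\frac a{4\sqrt{2\eta}}\Big)\le\tfrac12e^{-\eta G^2/64}.
$$
For $f(x)=\max\{-1,\min\{1,4x/a\}\}$, this gives
$$
\operatorname{Var}_{\mu_n}f\ge\tfrac12,\qquad \int|f'|^2d\mu_n\le8a^{-2}e^{-\eta G^2/64}.
$$
Taking the ratio proves the claim. ∎

## E Limitations

The theorem requires convexity of the mean potential at large distances. It does not address the form of Vempala and Wibisono's question in which only an LSI for $e^{-F}$ is assumed. The noise must be centered given the past, which excludes random reshuffling and gradient clipping with uncontrolled bias.

The optimality statements concern the coefficient of $LR^2$ in the exponent and the power of $G$ in the step size. The first is attained when $M/L$ is large, and the second holds up to logarithms. We do not claim that the factor $(1+A)^{5/2}$, or the powers of $\kappa$, $1+A$, and $H$ in Assumption 3, are optimal.
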